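# Local Polynomial Bandwidth Selection in Smooth Random Design without Conditions on the Error Correlation Function

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We propose a bandwidth selector for local polynomial regression of odd order $p$ that needs no condition on the correlation function of the errors and no error moments beyond the second. The design points are independent on a cube in $\mathbb R^d$, the kernel is Lipschitz with compact support, and the leading bias is nonzero. The regression function and the positive design density have $p+1$ derivatives that are Hölder continuous or have another prescribed modulus of continuity. The candidate bandwidths tend to zero and may range upwards from slightly below $n^{-1/(2p+2+d)}$.

Under these conditions the selector is asymptotically optimal for the sum of the squared bias and the realized squared stochastic error. For the averaged squared error it satisfies an oracle inequality whose leading constant is arbitrarily close to one and whose remainder is a single weighted mean of the errors. This remainder is negligible under weak correlation and, given Gaussian fourth moments, under broad classes of short- and long-range correlation. An example shows that no selector can dispense with it.

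*Some key words:* Asymptotic optimality; Correlated errors; Local polynomial regression; Long-range dependence; Oracle inequality.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent points of $\Omega=[0,1]^d$ with distribution $F$ and density $f$. Write $X$ for the whole design, and let

$$Y_i=m(X_i)+e_i,\qquad E(e_i\mid X)=0,\qquad E(e_ie_j\mid X)=\gamma_{ij}(X_i,X_j),\qquad |\gamma_{ij}|\le\sigma^2. \tag{1}$$

Here $m$, $f$ and $\sigma^2$ are fixed, while the measurable functions $\gamma_{ij}$ are unknown and may change with $n$. The model allows heteroscedasticity, nonstationary or oscillating spatial correlation, and serial correlation in the index $i$. Its best studied case is

$$\gamma_{ij}(x,y)=\sigma^2\rho_n(x-y), \tag{2}$$

for a correlation function $\rho_n$. Let $\hat m_h$ be the local polynomial estimator of order $p$ with bandwidth $h$, and let $\mathrm{ASE}(h)=n^{-1}\sum_i\{\hat m_h(X_i)-m(X_i)\}^2$. A selector $\hat h$ is asymptotically optimal over a set $\mathcal H_n$ if

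$$\mathrm{ASE}(\hat h)\big/\inf_{h\in\mathcal H_n}\mathrm{ASE}(h)\to1\quad\text{in probability}. \tag{3}$$

Ordinary cross-validation mistakes correlated noise for signal (Hart, 1991; Opsomer et al., 2001). In fixed designs, Chu & Marron (1991) and Hall et al. (1995) studied remedies that leave out or resample blocks of observations, the latter also under long-range dependence. The block length must then be chosen suitably. Kim et al. (2009) used bimodal kernels instead.

For random designs with $d=1$, De Brabanter et al. (2018, Theorem 3) obtained (3) for the minimizer of the residual sum of squares with a kernel vanishing at zero, over bandwidths of exact order $n^{-1/(2p+3)}$. They assume (2) and the Gaussian fourth-moment identity

$$\operatorname{cov}(e_ie_j,e_ke_l\mid X)=\gamma_{ik}\gamma_{jl}+\gamma_{il}\gamma_{jk}, \tag{4}$$

where, as in their proofs, we condition on the whole design. They also require $\int|\rho_n|=O(n^{-\delta})$ for some $\delta>1$. This removes the correlation from the leading variance term, and it fails for $\rho_n(x)=\exp(-n|x|)$.

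Liu & Kong (2025) treated local linear regression in $d$ dimensions with kernels supported on an annulus. They allow $\int|\rho_n|$ to be of order $n^{-\alpha}$, $0<\alpha\le1$, provided that this integral is concentrated near the origin and (4) holds. They prove optimality for mean integrated squared error when the search is confined to bandwidths of order $n^{-\alpha/(d+4)}$, a range that depends on the correlation. Caron Parte et al. (2026) cover long memory and dependent designs for penalized piecewise polynomials with Gaussian errors. Their oracle inequalities have leading constants above one, and their penalties involve the dependence structure.

This article removes the conditions on the correlation function when the design density is smooth. Under (1) and the assumptions of §2, one selector asymptotically minimizes the averaged squared error apart from its mean-zero cross term, and we bound the effect of that term by a single weighted mean of the errors. Property (3) follows in several settings. With $d=1$ and the bandwidth range of De Brabanter et al. (2018), it holds without (4) whenever

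$$\int|\rho_n|=o\{n^{-(2p+2)/(2p+3)}\},$$

and for no selector can $o$ be replaced by $O$. With (4), it also holds for much stronger correlation, including correlation that decays like an arbitrarily small power of distance, and the search range need not depend on the correlation.

Several ingredients come from earlier work. Selection by pairwise comparison, and the usefulness of commuting smoothers, are central to Goldenshluger & Lepski (2011). Ruppert (1997) estimated bias from the way a fit changes with the bandwidth. Rules that compare estimators without knowing the noise level are familiar in inverse problems, where Bauer & Reiss (2008) obtained oracle inequalities up to constants. Hall & Johnstone (1992) studied the limits to estimating the loss-minimizing bandwidth from independent data. The main new step is Theorem 1, which shows that the slowly varying part of the smoothed errors hardly depends on the bandwidth, whatever the functions $\gamma_{ij}$.

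## 2. KERNEL SMOOTHER AND ASSUMPTIONS

Let $p$ be odd and put $q=p+1$. We write $|x|$ for the maximum norm and $F_n$ for the empirical distribution of the design. Functions are identified with their vectors of values at the design points, and $\langle u,v\rangle=n^{-1}\sum_iu_iv_i$, with norm $\|\cdot\|$.

Let $z(v)$ list the monomials of degree at most $p$, starting with the constant, and let $\varepsilon_1=(1,0,\dots,0)^T$. For a kernel $K$, put

$$k_h(x,y)=h^{-d}K\Big(\frac{y-x}h\Big)z\Big(\frac{y-x}h\Big),\qquad G_h(x,y)=k_h(x,y)\,z\Big(\frac{y-x}h\Big)^T,$$

$$\hat M_h(x)=\int G_h(x,y)F_n(dy),\qquad \hat w_h(x,y)=\varepsilon_1^T\hat M_h(x)^{-1}k_h(x,y),$$

using a generalized inverse if necessary. The estimator is $\hat m_h(x)=n^{-1}\sum_j\hat w_h(x,X_j)Y_j$, or $\hat m_h=S_hY$ in matrix form. Its conditional bias is $b_h=S_hm-m$. With $M=\int Kzz^T$ and the equivalent kernel $K^*=\varepsilon_1^TM^{-1}zK$, define

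$$\beta(x)=\sum_{\alpha_1+\dots+\alpha_d=q}\frac{\partial^\alpha m(x)}{\alpha!}\int v^\alpha K^*(v)\,dv .$$

Fix an increasing concave function $\omega$ with $\omega(0+)=0$ and $\omega(s)\ge s^{1/2}$. Let $C^{k,\omega}$ consist of the functions on $\mathbb R^d$ whose derivatives up to order $k$ are bounded and whose derivatives of order $k$ have modulus of continuity $O(\omega)$. Conditions on $m$ and $f$ refer to extensions from $\Omega$ to $\mathbb R^d$. Besides (1), we use the following assumptions.

*Assumption 1.* The kernel $K$ is a Lipschitz probability density, supported in $[-1,1]^d$ and even in each coordinate.

*Assumption 2.* We have $m\in C^{q,\omega}$ and $\int\beta^2\,dF>0$.

*Assumption 3.* The function $f$ is bounded away from zero, and either

(a) $f\in C^{q,\omega}$; or

(b) $f\in C^{0,\omega}$ and $\sup_{x}n^{-1}\sum_{i\ne j}\int_\Omega|\gamma_{ij}(x,y)|\,dy=O(1)$.

*Assumption 4.* The tuning sequence $A=A_n$ consists of powers of two, $A\to\infty$ and $A\le\log n$. The set $\mathcal H_n$ is a nonempty, nonrandom interval or finite set in $[\underline h,\bar h]$, where

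$$\underline h=(nA^{1/2})^{-1/(2q+d)},\qquad A^{q+1}\omega(A\bar h)\to0 .$$

Under Assumption 3(a), nothing beyond (1) is required of the errors. Alternative (b) covers merely continuous densities; under (2) its covariance condition follows from $\int|\rho_n|=O(n^{-1})$. For any $\omega$ and any $\bar h\to0$, the conditions on $A$ hold if it grows slowly enough. Section 4 gives one choice that serves for all Hölder moduli.

## 3. MAIN THEORETICAL RESULTS

We split the loss as

$$\mathrm{ASE}(h)=R(h)+2\langle b_h,S_he\rangle,\qquad R(h)=\|b_h\|^2+\|S_he\|^2,$$

and put $R_*=\inf_{h\in\mathcal H_n}R(h)$. The random quantities $R(h)$ and $\mathrm{ASE}(h)$ have the same conditional mean.

For two bandwidths $h$ and $g$, let $\ell$ be the smallest integer power of two with $\ell\ge\max(h,g)$, and let $t=A\ell$. For large $n$ we can partition $\Omega$ into cubes of side $t$. Let $\Pi=\Pi_{h,g}$ be the least squares projection onto the functions that are polynomials of degree at most $q$ on each cube. Finally, let $\mathcal D$ be the set of infinitely differentiable functions with compact support in the interior of $\Omega$.

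Our first result describes the bias and the smoothed errors. Proofs not given in this section are in the Supplementary Material.

**THEOREM 1.** *Under (1) and Assumptions 1–4, uniformly in $h,g\in[\underline h,\bar h]$,*

$$\|b_h-h^q\beta\|=O_p(A^{-1})\,h^q, \tag{5}$$

$$\|\Pi(S_h-S_g)e\|=O_p(A^{-1/4})\{R(h)+R(g)\}^{1/2}, \tag{6}$$

*and, for each $\phi\in\mathcal D$,*

$$\langle\phi,S_he\rangle=\langle\phi,e\rangle+o_p(1)R(h)^{1/2}. \tag{7}$$

Expansion (5) is a uniform form of the usual bias formula (Ruppert & Wand, 1994). It implies that, for some $c>0$ and with probability tending to one, $R(h)\ge ch^{2q}$ throughout the range.

The theorem suggests how to compare two bandwidths. The part of $S_he$ outside the range of $\Pi$ can be read off the fitted values. The part inside cannot, but by (6) it nearly cancels in the comparison. For the same reason, $\Pi(\hat m_h-\hat m_g)$ reveals the difference of the biases. With $\lambda=(h^q-g^q)/(h^q+g^q)$, we therefore define

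$$\Delta(h,g)=\|(I-\Pi)\hat m_h\|^2-\|(I-\Pi)\hat m_g\|^2+\frac{\lambda}{\lambda^2+A^{-1/2}}\,\|\Pi(\hat m_h-\hat m_g)\|^2. \tag{8}$$

**THEOREM 2.** *Under (1) and Assumptions 1–4,*

$$\sup_{h,g\in\mathcal H_n}\frac{|\Delta(h,g)-\{R(h)-R(g)\}|}{R(h)+R(g)}=O_p(A^{-1/4}).$$

Our selector $\hat h$ is any measurable choice in $\mathcal H_n$ that minimizes $\sup_{g\in\mathcal H_n}\Delta(h,g)$ to within $n^{-2}$. The next theorem is the main result.

**THEOREM 3.** *Under (1) and Assumptions 1–4,*

$$R(\hat h)/R_*=1+O_p(A^{-1/4}). \tag{9}$$

*Moreover, let $0<\eta<1$, and let $\phi\in\mathcal D$ be within $\eta/12$ of $\beta/(\int\beta^2dF)^{1/2}$ in $L_2(F)$. Then, with probability tending to one,*

$$\mathrm{ASE}(\hat h)^{1/2}\le(1+\eta)\inf_{h\in\mathcal H_n}\mathrm{ASE}(h)^{1/2}+4\,\Big|\frac1n\sum_{i=1}^n\phi(X_i)e_i\Big|. \tag{10}$$

*Proof.* Denote the supremum in Theorem 2 by $\epsilon_n$. When $\epsilon_n<1$, every $h\in\mathcal H_n$ satisfies

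$$(1-\epsilon_n)R(h)-(1+\epsilon_n)R_*\le\sup_g\Delta(h,g)\le(1+\epsilon_n)R(h)-(1-\epsilon_n)R_* .$$

The infimum of the right-hand side is $2\epsilon_nR_*$. Hence $(1-\epsilon_n)R(\hat h)\le(1+3\epsilon_n)R_*+n^{-2}$. With probability tending to one, $R_*\ge c\underline h^{2q}\ge c/n$, and (9) follows.

Put $\zeta=|\langle\phi,e\rangle|$. By (5) and the law of large numbers, $b_h/\|b_h\|$ is within $\eta/12+o_p(1)$ of $\phi$ in the norm $\|\cdot\|$, uniformly in $h$. By (7), with probability tending to one,

$$|\mathrm{ASE}(h)-R(h)|\le2\zeta R(h)^{1/2}+\eta R(h)/5\qquad(h\in\mathcal H_n). \tag{11}$$

One direction of (11), together with (9), gives $\mathrm{ASE}(\hat h)^{1/2}\le(1+\eta/5)R_*^{1/2}+\zeta$ with probability tending to one. The other is a quadratic inequality in $R(h)^{1/2}$, and gives

$$(1-\eta/5)R(h)^{1/2}\le\mathrm{ASE}(h)^{1/2}+2\zeta .$$

Since $(1+\eta/5)/(1-\eta/5)\le1+\eta/2$, we obtain (10). $\square$

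Because $\mathrm{ASE}\le2R$, (9) and Markov's inequality also give

$$\mathrm{ASE}(\hat h)=O_p\Big[\inf_{h\in\mathcal H_n}E\{\mathrm{ASE}(h)\mid X\}\Big].$$

Thus the best rate available in $\mathcal H_n$ is attained under the assumptions of Theorem 3 alone. The constant is also optimal when the last term of (10) is negligible. To state sufficient conditions, put $h_{\min}=\inf\mathcal H_n$ and, under (2),

$$I_n(s)=n^{-1}+\int_{|x|\le s}|\rho_n(x)|\,dx .$$

**COROLLARY 1.** *Under (1) and Assumptions 1–4, $\hat h$ satisfies (3) in each of the following cases:*

*(i) $n^{-2}\sum_{i\ne j}E|\gamma_{ij}(X_i,X_j)|=o(h_{\min}^{2q})$;*

*(ii) (2) and (4) hold, $\rho_n\ge0$, and $\lim_{s\downarrow0}\liminf_{n\to\infty}s^{-d}I_n(s)/I_n(1)=\infty$;*

*(iii) (2) and (4) hold, $I_n(s)/I_n(1)\to1$ for each $s\in(0,1)$, and $\int_{|x|\le1}\rho_n\ge c\int_{|x|\le1}|\rho_n|$ for some $c>0$.*

Case (i) gives the condition on $\int|\rho_n|$ announced in §1. Case (ii) includes

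$$\rho_n(x)=(1+x^Tx/r_n^2)^{-\alpha/2}$$

for every $\alpha>0$ and every sequence $r_n\to0$, because then $\liminf_n I_n(s)/I_n(1)\ge s^{\max(d-\alpha,0)}$. For $\alpha\le d$ this is long-range dependence. Case (iii) includes the correlation functions allowed by Liu & Kong (2025). In cases (ii) and (iii), $\mathcal H_n$ can be all of $[\underline h,\bar h]$.

The last theorem shows that (3) cannot be achieved for all correlation functions.

**THEOREM 4.** *Let $K$, $m_0$ and $f$ satisfy Assumptions 1, 2 and 3(a), with $\int\beta\,dF\ne0$. Put $h_0=n^{-1/(2q+d)}$ and $\mathcal H_n=[c_1h_0,c_2h_0]$, where $0<c_1<c_2$. Let $m=m_0+\theta$ for an unknown constant $\theta$. Let the errors be jointly Gaussian and independent of the design, with mean zero, unit variance and common correlation $h_0^{2q}$. Then every sequence of selectors with values in $\mathcal H_n$ fails to satisfy (3) for Lebesgue-almost every $\theta$, even if $m_0$, $f$ and the error distribution are known.*

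In this example the left-hand side of condition (i) has exact order $h_{\min}^{2q}$, and the limit in condition (ii) equals one.

## 4. KERNEL AND BANDWIDTH SELECTION IN PRACTICE

The kernel need not vanish at the origin. The bandwidth can therefore be chosen directly for the kernel used in the final fit, such as the Epanechnikov kernel, without a conversion factor.

On a finite grid, one computes the fitted values at each bandwidth and regresses them on piecewise polynomials at the required scales $t$. This gives the antisymmetric array (8), and $\hat h$ indexes the row with the smallest maximum. No variance, correlation or derivative has to be estimated separately.

Take $\bar h=1/\log n$, and let $A$ be the largest power of two not exceeding $\log\log n$. Then Assumption 4 holds for every modulus $\omega(s)=s^a+s^{1/2}$ with $0<a\le1$, so the procedure need not know the Hölder exponent. This choice is meant only to establish asymptotic validity. The resulting bound in (9) decreases very slowly, and we have not studied finite-sample tuning or performance.

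## 5. DISCUSSION

The results concern criterion (8), and we make no claim about the residual sum of squares under strong correlation. Compared with De Brabanter et al. (2018), we require a compactly supported Lipschitz kernel, a cubic design region, a nonzero leading bias, and slow growth of $A$ relative to $\omega$. Beyond the short-range case of Assumption 3(b) we also require a smooth design density, which Liu & Kong (2025) do not.

Independence of the design points and smoothness of their density take the place of assumptions on the errors. Independence controls the difference between the empirical and population smoothers. Smoothness makes population smoothers at different bandwidths commute to high order. Fixed designs, bandwidth matrices and bandwidths below $\underline h$ are not covered.

## SUPPLEMENTARY MATERIAL

The proofs of Theorems 1, 2 and 4 and of Corollary 1 follow the references.

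---

# Supplementary material

Throughout, $n$ is large. The positive constants $c$ and $C$ may change from line to line, but do not depend on $n$, the bandwidths or the cubes.

## 1. PROOF OF THEOREM 1

We begin with four lemmas. Put

$$N=n\underline h^d=A^{-1/2}\underline h^{-2q},\qquad \delta=(N^{-1}\log n)^{1/2},\qquad \kappa=N^{-1/(d+2)}(\log n)^{1/2}.$$

Since $N$ exceeds a positive power of $n$ and $A\le\log n$,

$$\delta\le\kappa=o(A^{-1}),\qquad \kappa\delta=o(A^{-1}\underline h^q). \tag{S1}$$

Let $\tau$ be the largest power of two not exceeding $\underline hN^{-1/(d+2)}$, so that $\tau/\underline h\le\kappa$. Partition $\Omega$ into *fine cubes* of side $\tau$. Define

$$M_h(x)=\int G_h(x,y)F(dy),\qquad D_h=\hat M_h-M_h,\qquad w_h(x,y)=\varepsilon_1^TM_h(x)^{-1}k_h(x,y).$$

For $x\in\Omega$ and $h\le1/2$, the set $(\Omega-x)/h$ contains an orthant of $[-1,1]^d$. Hence the eigenvalues of $M_h(x)$ lie in $[c,C]$. By Assumption 1, the functions $h^dk_h$, $h^dG_h$, $M_h$, $M_h^{-1}$ and $h^dw_h$ are bounded. They are Lipschitz with constant $C/h$ in their spatial arguments and with constant $C$ in $\log h$.

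For a cube $Q$ of the partition defining $\Pi$, with centre $x_Q$, the *local monomials* are the functions $\chi(x)=\{(x-x_Q)/t\}^\alpha1_Q(x)$ of degree at most $q$.

**LEMMA A.** *There are events $\mathcal E_n$, determined by the design and with probability tending to one, on which the following hold for all $h,g\in[\underline h,\bar h]$.*

*(i) For $x,x'\in\Omega$ we have $|D_h(x)|\le C\delta$, and $|D_h(x)-D_h(x')|\le C\kappa\delta$ if $|x-x'|\le\tau$.*

*(ii) Suppose that $|\psi|\le a$ and that $\psi$ vanishes outside a box of volume $v$ whose sides are at least $\tau$. Then $\int|\psi|\,dF_n\le Cav$. If also $\psi$ oscillates by at most $C\kappa a$ on each fine cube, then $|\int\psi\,d(F_n-F)|\le C\kappa av$.*

*(iii) For every vector $y$, $\|\Pi y\|^2\le Ct^{-d}\sum_\chi\langle\chi,y\rangle^2$, the sum being over all local monomials.*

*(iv) We have $c\le\|\beta\|\le C$ and*

$$\|b_h-h^q\beta\|\le Ch^q/A,\qquad\|(I-\Pi)m\|\le C\ell^q/A,\qquad\|(I-\Pi)\beta\|\le C/A .$$

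*Proof.* The entries of $G_h(x,\cdot)$ are bounded by $Ch^{-d}$ and supported on a set of volume $Ch^d$. If $|x-x'|\le2\tau$, the same is true of $\kappa^{-1}\{G_h(x,\cdot)-G_h(x',\cdot)\}$. Bernstein's inequality and a union bound give (i) on a grid of mesh $n^{-3}$ in $(x,x',h)$. Since $G_h$ is Lipschitz in $(x,h)$ with constant $Cn$, the bounds extend off the grid.

Bernstein's inequality also gives $|F_n(J)-F(J)|\le C\kappa F(J)$ simultaneously for all fine cubes $J$, with probability tending to one. Summing over the fine cubes that meet the box proves (ii). Each $Q$ is a union of fine cubes, so by (ii) the empirical Gram matrix of its local monomials has eigenvalues at least $ct^d$. This proves (iii).

By (i), $\hat M_h^{-1}$ is bounded. Polynomial reproduction and Taylor's theorem give

$$b_h(x)=h^q\sum_{\alpha_1+\dots+\alpha_d=q}\frac{\partial^\alpha m(x)}{\alpha!}\int\hat w_h(x,y)\Big(\frac{y-x}h\Big)^\alpha F_n(dy)+O\{h^q\omega(h)\}.$$

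By (i) and (ii), each integral is bounded, and it equals $\int v^\alpha K^*(v)dv+O\{\kappa+\omega(h)\}$ when $x$ is at distance at least $h$ from the boundary. The other points have $F_n$-measure $O(h)$. Thus

$$\|b_h-h^q\beta\|\le Ch^q\{\kappa+\omega(h)+h^{1/2}\}.$$

Taylor's theorem on each $Q$ gives $\|(I-\Pi)m\|\le Ct^q\omega(t)$ and $\|(I-\Pi)\beta\|\le C\omega(t)$. Since $t\le2A\bar h$, Assumption 4 and (S1) yield the three displayed bounds in (iv). Finally, the bounds on $F_n(J)$ and the continuity of $\beta$ imply $\|\beta\|^2\to\int\beta^2dF$. $\square$

This proves (5). Writing $\Lambda^2=R(h)+R(g)$, we also have on $\mathcal E_n$

$$R(h)\ge ch^{2q},\qquad \ell^q\le C\Lambda. \tag{S2}$$

Divide $[\underline h,\bar h]$ into its intersections with the intervals $(2^{-j-1},2^{-j}]$, and call a product of two such intersections a *block*. On a block, $\ell$, $t$ and $\Pi$ are constant. The *difference quotients* of a family $V_{h,g}$ on a block are its members together with all expressions

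$$\frac{V_{h,g}-V_{h',g}}{\log(h/h')},\qquad\frac{V_{h,g}-V_{h,g'}}{\log(g/g')},\qquad\frac{V_{h,g}-V_{h',g}-V_{h,g'}+V_{h',g'}}{\log(h/h')\log(g/g')}.$$

The next lemma is a standard chaining bound.

**LEMMA B.** *If a real process $V_{h,g}$ is continuous on a block and each of its difference quotients has second moment at most $v$, then $E\sup V_{h,g}^2\le Cv$.*

*Proof.* It suffices to consider closed subrectangles. Map $(\log h,\log g)$ affinely onto the unit square, and expand $V$ as a double telescoping series along the binary approximations of its two arguments. The term of level $(j,k)$ is one of at most $C2^{j+k}$ variables, each with $L_2$-norm at most $Cv^{1/2}2^{-j-k}$. Their maximum has $L_2$-norm at most $Cv^{1/2}2^{-(j+k)/2}$, which is summable over $j,k\ge0$. $\square$

For bounded $\phi$, define

$$\hat B_h\phi(y)=\int\phi(x)\hat w_h(x,y)F_n(dx),\qquad B_h\phi(y)=\int\phi(x)w_h(x,y)F(dx).$$

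Then $\langle\phi,S_he\rangle=\langle\hat B_h\phi,e\rangle$. The operator $B_h$ and its difference quotients are bounded in the supremum norm. Also, $B_h\phi$ has Lipschitz constant at most $C\|\phi\|_\infty/h$, and $B_h$ enlarges supports by at most $h$.

**LEMMA C.** *Fix a block and a cube $Q\subset\Omega$ of any side $t\ge\ell$. Let $\phi=\phi_{h,g}$ be nonrandom functions that vanish within distance $\ell$ of the complement of $Q$, have Lipschitz constant $C/\underline h$, and have difference quotients bounded by $C$. Then there is a random variable $V$ such that, on $\mathcal E_n$ and throughout the block,*

$$|\langle\phi,S_he\rangle-\langle B_h\phi,e\rangle|\le V+C\kappa\delta\,t^{d/2}\|1_Qe\|,$$

*and $EV^2\le C(t^d/n+t^{2d}/N^2)$. The same holds for $S_g$ and $B_g$.*

*Proof.* On $\mathcal E_n$ we have $\hat M_h^{-1}=M_h^{-1}-M_h^{-1}D_hM_h^{-1}+O(\delta^2)$. By Lemma A(i), the function

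$$x\mapsto\phi(x)\,\varepsilon_1^T(M_h^{-1}D_hM_h^{-1})(x)\,k_h(x,y)$$

satisfies the hypotheses of Lemma A(ii) with $a=C\delta h^{-d}$ and $v=(2h)^d$. Its integrals against $F_n$ and $F$ therefore differ by $O(\kappa\delta)$. Substituting $D_h(x)=\int G_h(x,u)(F_n-F)(du)$ in the integral against $F$ gives

$$\hat B_h\phi(y)-B_h\phi(y)=\int\psi(u,y)(F_n-F)(du)+O(\kappa\delta)1_Q(y),$$

where

$$\psi(u,y)=\phi(u)w_h(u,y)-\int\phi(x)\,\varepsilon_1^TM_h(x)^{-1}G_h(x,u)M_h(x)^{-1}k_h(x,y)\,F(dx).$$

The inner product of the remainder with $e$ is at most $C\kappa\delta t^{d/2}\|1_Qe\|$ in absolute value. Put $\bar\psi(u,y)=\psi(u,y)-\int\psi(u',y)F(du')$, and let $V$ be the supremum over the block of $|Z|$, where

$$Z=n^{-2}\sum_{i,j}\bar\psi(X_i,X_j)e_j .$$

This definition does not involve $\mathcal E_n$.

Let $h_1$ be the largest value of $h$ in the block. By the product rule for differences, every difference quotient of $\bar\psi$ is centred in its first argument and bounded in absolute value by

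$$\Psi(u,y)=C\{1+h_1^{-d}1(|u-y|\le2h_1)\}1_Q(y).$$

We use only these two properties, so the following bound applies to every difference quotient of $Z$.

The part of $Z$ with $i=j$ has second moment at most $CN^{-2}E\{F_n(Q)^2\}\le Ct^{2d}/N^2$. By (1), the second moment of the rest is

$$n^{-4}\sum_{i\ne j}\sum_{k\ne l}E\{\bar\psi(X_i,X_j)\bar\psi(X_k,X_l)\gamma_{jl}(X_j,X_l)\}.$$

Integrating out $X_i$ or $X_k$ shows that a term vanishes unless $i\in\{k,l\}$ and $k\in\{i,j\}$. There are at most $n^3$ terms with $i=k$ and $j\ne l$. Each is bounded by

$$\sigma^2E\Big\{\int\Psi(X_1,y)F(dy)\Big\}^2\le Ct^d,$$

because the inner integral is bounded and has mean $O(t^d)$. At most $2n^2$ terms remain, each bounded by $\sigma^2E\Psi(X_1,X_2)^2\le Ct^dh_1^{-d}$. The total is at most $Ct^d/n$, and Lemma B completes the proof. $\square$

Now suppose that Assumption 3(a) holds. If $\phi$ vanishes within distance $h$ of the complement of $\Omega$, then

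$$B_h\phi(y)=\int a_h(y,v)\phi(y-hv)K(v)\,dv, \tag{S3}$$

where

$$a_h(y,v)=\varepsilon_1^T(f\tilde M_h^{-1})(y-hv)\,z(v),\qquad\tilde M_h(x)=\int K(u)z(u)z(u)^Tf(x+hu)\,du .$$

We shall use Lemma C only with such functions. We may therefore take (S3), with the extension of $f$, as the definition of $B_h$ on all bounded functions on $\mathbb R^d$. Define the iterated commutators by $\mathcal C_0=B_g$ and $\mathcal C_{j+1}=\mathcal C_jB_h-B_h\mathcal C_j$.

**LEMMA D.** *Under Assumption 3(a), $\|B_h1-1\|_\infty\le Ch$ and*

$$\|\mathcal C_{q+1}\phi\|_\infty\le C\ell^q\omega(\ell)\|\phi\|_\infty .$$

*For fixed $\phi\in\mathcal D$, we also have $\|(I-B_h)\phi\|_\infty=O(h)$ and $\|(I-B_h)^{q+1}\phi\|_\infty=O\{h^q\omega(h)\}$.*

*Proof.* Let $\|a\|_{(k)}$ be the least constant that bounds the derivatives of $a$ up to order $k$ and, after multiplication by $\omega$, bounds the moduli of continuity of those of order $k$. Up to constants, these norms increase with $k$ and are submultiplicative. Moreover,

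$$\|a(\cdot+s)-a\|_{(k-1)}\le C|s|\,\|a\|_{(k)}\quad(k\ge1),\qquad\|a(\cdot+s)-a\|_\infty\le\omega(|s|)\|a\|_{(0)}. \tag{S4}$$

Since $\tilde M_h$ is uniformly positive definite, $\|a_h(\cdot,v)\|_{(q)}\le C$ for $|v|\le1$.

By (S3), $B_h$ and $B_g$ are averages of operators $\phi\mapsto a\,\phi(\cdot+s)$ with $|s|\le\ell$ and $\|a\|_{(q)}\le C$. Two operators of this form, with coefficients $a,a'$ and shifts $s,s'$, have a commutator of the same form. Its shift is $s+s'$ and its coefficient is

$$a\{a'(\cdot+s)-a'\}-a'\{a(\cdot+s')-a\}.$$

By (S4) and induction, for $j\le q$ the operator $\mathcal C_j$ is an average of such operators with shifts at most $(j+1)\ell$ and coefficients satisfying $\|\cdot\|_{(q-j)}\le C\ell^j$. One more commutation, using the second inequality in (S4) and the concavity of $\omega$, gives coefficients bounded by $C\ell^q\omega(\ell)$.

Next, $f\tilde M_h^{-1}-M^{-1}=\tilde M_h^{-1}(fM-\tilde M_h)M^{-1}$ has norm $\|\cdot\|_{(q-1)}$ at most $Ch$, by (S4). Since $\int K^*=1$, it follows that $\|B_h1-1\|_{(q-1)}\le Ch$. Now

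$$(B_h\phi-\phi)(y)=\int a_h(y,v)\{\phi(y-hv)-\phi(y)\}K(v)\,dv+\{B_h1(y)-1\}\phi(y).$$

Hence $\|(I-B_h)\phi\|_{(k-1)}\le Ch\|\phi\|_{(k)}$ for $1\le k\le q$, and $\|(I-B_h)\phi\|_\infty\le C\omega(h)\|\phi\|_{(0)}$. Iteration gives the remaining claims. $\square$

*Proof of (6) under Assumption 3(a).* The binomial formula for iterated commutators gives

$$\mathcal C_{q+1}=B_gB_h^{q+1}-B_hU,\qquad U=\sum_{j=1}^{q+1}(-1)^{j-1}\binom{q+1}{j}B_h^{j-1}B_gB_h^{q+1-j}.$$

The coefficients in $U$ sum to one.

Fix a block and a local monomial $\chi$ on a cube $Q$. Obtain $\chi^\circ$ by setting $\chi$ to zero within distance $(q+3)\ell$ of the complement of $Q$, and put

$$\phi_1=U\chi^\circ,\qquad\phi_2=B_h^{q+1}\chi^\circ .$$

By the properties of $B_h$ listed before Lemma C, both functions satisfy the hypotheses of that lemma.

The function $\chi$ has Lipschitz constant $C/t$ on $Q$, and $B_h1$ and $B_g1$ equal $1+O(\ell)$. At distance more than $(2q+4)\ell$ from the complement of $Q$, we therefore have $\phi_i-\chi=O(\ell/t+\ell)=O(A^{-1})$. On the rest of $Q$ this difference is bounded, and on $\mathcal E_n$ that set has $F_n$-measure $O(t^d/A)$. Hence

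$$\|\chi-\phi_i\|^2\le Ct^d/A\qquad(i=1,2).$$

Since $B_g\phi_2-B_h\phi_1=\mathcal C_{q+1}\chi^\circ$,

$$\begin{aligned}\langle\chi,(S_h-S_g)e\rangle={}&\langle\chi-\phi_1,S_he\rangle-\langle\chi-\phi_2,S_ge\rangle-\langle\mathcal C_{q+1}\chi^\circ,e\rangle\\&+\{\langle\phi_1,S_he\rangle-\langle B_h\phi_1,e\rangle\}-\{\langle\phi_2,S_ge\rangle-\langle B_g\phi_2,e\rangle\}.\end{aligned}$$

The first argument of every inner product vanishes outside $Q$. Apply the Cauchy–Schwarz inequality on $Q$ and Lemma D to the first three terms, and Lemma C to the last two. Squaring, summing over the $O(t^{-d})$ local monomials and using Lemma A(iii), we obtain on $\mathcal E_n$

$$\|\Pi(S_h-S_g)e\|^2\le CA^{-1}\Lambda^2+C\{\ell^{2q}\omega(\ell)^2+\kappa^2\delta^2\}\|e\|^2+W. \tag{S5}$$

Here the random variable $W\ge0$ depends on $(h,g)$ only through the block, and

$$EW\le C\{(nt^d)^{-1}+N^{-2}\}.$$

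Let $\ell_0\ge\underline h$ be the smallest value of $\ell$. At most $2j+1$ blocks have $\ell=2^j\ell_0$, so

$$E\sum_{\text{blocks}}\frac W{\ell^{2q}}\le C\Big(\frac1{A^dn\underline h^{2q+d}}+\frac1{\underline h^{2q}N^2}\Big)=C\Big(A^{1/2-d}+\frac{A^{1/2}}N\Big)=O(A^{-1/2}). \tag{S6}$$

Also $\|e\|=O_p(1)$ by (1). Combining (S1), (S2), (S5), (S6) and Assumption 4 proves (6).

*Proof of (7) under Assumption 3(a).* Put $\phi_h=\sum_{j=0}^q(I-B_h)^j\phi$. Lemma D gives $\|\phi_h-\phi\|_\infty=O(h)$ and

$$B_h\phi_h=\phi-(I-B_h)^{q+1}\phi=\phi+O\{h^q\omega(h)\}.$$

Apply Lemma C to $\phi_h$ on the diagonal blocks, with $Q=\Omega$. On $\mathcal E_n$,

$$|\langle\phi,S_he\rangle-\langle\phi,e\rangle|\le Ch\|S_he\|+C\{h^q\omega(h)+\kappa\delta\}\|e\|+V .$$

Summing over these blocks,

$$E\sum V^2/\ell^{2q}\le C\underline h^{-2q}(n^{-1}+N^{-2})\to0 .$$

Now (7) follows from (S1) and (S2).

*Proof of (6) and (7) under Assumption 3(b).* Let $\psi$ be a function determined by the design, bounded by $C$ and vanishing outside a nonrandom set $J$ of volume $v$. Then

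$$E\langle\psi,e\rangle^2\le Cn^{-2}\sum_{i,j}E\{1_J(X_i)|\gamma_{ij}(X_i,X_j)|\}\le Cv/n. \tag{S7}$$

On $\mathcal E_n$, Lemma A shows that $\hat M_h^{-1}$ is bounded and Lipschitz in $\log h$. The difference quotients of $1_{\mathcal E_n}\hat B_h\chi$ are therefore bounded, and they vanish outside a fixed cube of side $3t$. By (S7) and Lemmas A(iii) and B, on each block

$$E\big(1_{\mathcal E_n}\sup\|\Pi S_he\|^2\big)\le C/(nt^d),$$

and likewise for $S_g$. The summation in (S6) gives (6).

The same argument with $v=1$ shows that, for every bounded measurable $\phi$,

$$\sup_hh^{-q}|\langle\phi,S_he\rangle|=o_p(1). \tag{S8}$$

Since $\langle\phi,e\rangle=O_p(n^{-1/2})=o_p(\underline h^q)$, this gives (7). $\square$

## 2. PROOF OF THEOREM 2

Put $\epsilon=A^{-1/4}$. All bounds below are uniform in $h$ and $g$. By Lemma A(iv) and (S2),

$$\|(I-\Pi)(\hat m_h-S_he)\|=\|(I-\Pi)(m+b_h)\|=O_p(\epsilon\Lambda),$$

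and similarly for $g$. By (6), $\|\Pi S_he\|^2-\|\Pi S_ge\|^2=O_p(\epsilon\Lambda^2)$. Pythagoras' theorem then gives

$$\|(I-\Pi)\hat m_h\|^2-\|(I-\Pi)\hat m_g\|^2=\|S_he\|^2-\|S_ge\|^2+O_p(\epsilon\Lambda^2). \tag{S9}$$

Let $s=h^q+g^q$, so that $s=O_p(\Lambda)$, and let $w=\lambda/(\lambda^2+\epsilon^2)$. Then

$$|w|\le(2\epsilon)^{-1},\qquad|w\lambda|\le1,\qquad|w\lambda^2-\lambda|\le\epsilon/2 .$$

By Lemma A(iv) and (6), $\Pi(\hat m_h-\hat m_g)=\lambda s\beta+r$ with $\|r\|=O_p(\epsilon\Lambda)$. Consequently

$$\begin{aligned}w\|\Pi(\hat m_h-\hat m_g)\|^2&=w\lambda^2s^2\|\beta\|^2+2w\lambda s\langle\beta,r\rangle+w\|r\|^2\\&=\lambda s^2\|\beta\|^2+O_p(\epsilon\Lambda^2).\end{aligned}$$

Since $\lambda s^2=h^{2q}-g^{2q}$, (5) shows that this equals $\|b_h\|^2-\|b_g\|^2+O_p(\epsilon\Lambda^2)$. Adding (S9) proves the theorem. $\square$

## 3. PROOF OF COROLLARY 1

It suffices to show that

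$$\langle\phi,e\rangle^2=o_p(R_*)\qquad(\phi\in\mathcal D). \tag{S10}$$

Indeed, $\eta$ in (11) is arbitrary, so (S10) implies $\sup_h|\mathrm{ASE}(h)/R(h)-1|=o_p(1)$. Then (3) follows from (9).

In case (i), $E\langle\phi,e\rangle^2=O(n^{-1})+o(h_{\min}^{2q})=o(h_{\min}^{2q})$, and (S2) gives (S10).

In cases (ii) and (iii), write $I_n=I_n(1)$. If $\phi\in\mathcal D$ has unit norm in $L_2(F)$, then

$$E\langle\phi,e\rangle^2=\sigma^2\Big\{\frac1n+\frac{n-1}n\int\Gamma_\phi(x)\rho_n(x)\,dx\Big\}, \tag{S11}$$

where $\Gamma_\phi(x)=\int(\phi f)(y)(\phi f)(y+x)\,dy$. This function is continuous, vanishes for $|x|>1$, and satisfies $|\Gamma_\phi|\le\sup f$ and $\Gamma_\phi(0)\ge\inf f$. Thus (S11) is at most $CI_n$, with $C$ independent of $\phi$. It remains to prove that $I_n=o_p(R_*)$.

For small fixed $s$, place at least $cs^{-d}$ disjoint cubes of side $6s$ in the interior of $\Omega$. In each, choose a nonnegative $\phi_k\in\mathcal D$ of unit $L_2(F)$-norm that is at least $cs^{-d/2}$ on the concentric cube of side $4s$. These functions are orthonormal. Put $T=\sum_k\langle\phi_k,e\rangle^2$. Bessel's inequality, the law of large numbers and (7) give

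$$T\le\{1+o_p(1)\}R_*. \tag{S12}$$

Let $\Sigma$ be the conditional covariance matrix of the variables $\langle\phi_k,e\rangle$ given $X$. By (S11), the largest eigenvalue of $E\Sigma$ is at most $CI_n$, with $C$ independent of $s$.

In case (ii), $\Gamma_{\phi_k}\ge0$ everywhere and $\Gamma_{\phi_k}(x)\ge c$ for $|x|\le s$. In case (iii), continuity gives

$$\int\Gamma_{\phi_k}\rho_n=\Gamma_{\phi_k}(0)\int_{|x|\le1}\rho_n+o(I_n).$$

In both cases, $\operatorname{tr}E\Sigma\ge cs^{-d}I_n(s)$ for large $n$, with $c$ independent of $s$. Given $L>0$, we can therefore fix $s$ so that $\operatorname{tr}E\Sigma\ge2LI_n$ eventually.

Each entry of $\Sigma$ is a diagonal sum plus a second-order U-statistic. Its variance is of order at most

$$n^{-3}+n^{-1}\Big(\int_{|x|\le1}|\rho_n|\Big)^2+n^{-2}\int_{|x|\le1}\rho_n^2=O(I_n^2/n).$$

Hence, with probability tending to one, $\operatorname{tr}\Sigma\ge LI_n$ and the largest eigenvalue of $\Sigma$ is at most $CI_n$.

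We have $E(T\mid X)=\operatorname{tr}\Sigma$ and, by (4), $\operatorname{var}(T\mid X)=2\operatorname{tr}(\Sigma^2)$. Chebyshev's inequality and (S12) yield

$$\limsup_{n\to\infty}\operatorname{pr}(R_*<LI_n/4)\le C/L .$$

Since $L$ is arbitrary, $I_n=o_p(R_*)$. $\square$

## 4. PROOF OF THEOREM 4

Write $e_i=h_0^q\xi+e_i'$, where $\xi\sim N(0,1)$ and $e_i'\sim N(0,1-h_0^{2q})$ are mutually independent and independent of $X$. Choose $A$ to satisfy Assumption 4, so that the preceding lemmas apply. Put $\mu=\int\beta\,dF$; by symmetry we may suppose that $\mu>0$.

On $\mathcal E_n$ the smoother reproduces constants. Hence $v_h=h_0^{-q}(b_h+S_he')$ does not depend on $(\theta,\xi)$, and

$$h_0^{-2q}\mathrm{ASE}(h)=\|v_h\|^2+2\xi\langle1,v_h\rangle+\xi^2. \tag{S13}$$

The errors $e'$ satisfy Assumption 3(b). By (5) and (S8), $\langle1,v_h\rangle=\mu(h/h_0)^q+o_p(1)$ uniformly over $\mathcal H_n$. On $\mathcal E_n$, each difference quotient of each coordinate of $S_he'$ has conditional second moment at most $C/(nh_0^d)=Ch_0^{2q}$. Lemma B and (5) then give $\sup_h\|v_h\|=O_p(1)$.

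Let $c_3=(c_1+c_2)/2$ and $\nu=\mu\min(c_3^q-c_1^q,\,c_2^q-c_3^q)$. There are a constant $L_1$ and events $\mathcal G_n\subset\mathcal E_n$, determined by $(X,e')$ and of probability at least $1/2$, on which

$$\sup_h\|v_h\|^2\le L_1,\qquad\sup_h|\langle1,v_h\rangle-\mu(h/h_0)^q|\le\nu/4 .$$

Put $L_2=(L_1+1)/\nu$. For a selector $\tilde h$, let $\mathcal B_n$ be the event that $\mathcal G_n$ occurs together with one of

$$\{\tilde h\ge c_3h_0,\ L_2\le\xi\le L_2+1\},\qquad\{\tilde h<c_3h_0,\ L_2\le-\xi\le L_2+1\}.$$

Compare $\tilde h$ with $c_1h_0$ in the first case and with $c_2h_0$ in the second. In either case, the value of (S13) at $\tilde h$ exceeds its infimum by at least $L_2\nu-L_1=1$. That infimum is at most $(L_1^{1/2}+L_2+1)^2$. Thus on $\mathcal B_n$ the ratio in (3) is at least $1+c$.

The set of $\theta$ for which (3) holds is measurable. Suppose that it contains a set $\Theta$ of finite positive measure, and draw $\theta$ uniformly from $\Theta$, independently of everything else. Bounded convergence gives $\operatorname{pr}(\mathcal B_n)\to0$.

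The data depend on $(\theta,\xi)$ only through $\theta'=\theta+h_0^q\xi$. Since translation is continuous in $L_1$, the law of $(\theta',\xi)$ converges in total variation to the product law of $(\theta,\xi)$. Both pairs are independent of $(X,e')$. Under the product law, $\xi$ is independent of $(\tilde h,1_{\mathcal G_n})$. Therefore

$$\liminf_{n\to\infty}\operatorname{pr}(\mathcal B_n)\ge\tfrac12\operatorname{pr}(L_2\le\xi\le L_2+1)>0,$$

a contradiction. $\square$
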